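# An Exact Cooling Condition for Bounded Random Perturbations of the Gradient Method with a Fixed Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We perturb the gradient method with fixed step $\mu$ by $\lambda_nZ_n$, where $\lambda_n$ decreases to $0$ and the $Z_n$ are independent copies of a vector whose density is supported on a ball and bounded below there. The truncated Gaussian of Pogu and Souza de Cursi is an example. Small perturbations of this kind cannot leave a local trap, so we consider trap-free costs, which include those with connected sublevel sets. Let the dimension be $N\ge2$, let the costs have an $L$-Lipschitz gradient and keep the iterates in a ball, and let $\mu L\le1$ and $\lambda_0\le\mu L/4$. We prove that the best value found tends almost surely to the global minimum for every such trap-free cost if and only if $\sum\lambda_n^N/(n+1)=\infty$. Necessity is shown by a $C^2$ cost with connected sublevel sets. In particular, the classical schedule $\sqrt{c/\log(n+d)}$ can fail for every $c$ when $N\ge3$, even without any barrier. It succeeds on trap-free costs when $N=2$, or when the cost is of class $C^N$.

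**Key words.** Global optimization, bounded random perturbations, cooling schedules, lower bounds.

## 1. Introduction

Let $J$ be a differentiable cost on $E=\mathbb R^N$, to be minimized over a ball $B$. The randomly perturbed gradient method with a fixed parameter $\mu>0$ is

$$X_{n+1}=Q(X_n)+\lambda_nZ_n,\qquad Q(x)=x-\mu\nabla J(x).\tag{1}$$

Pogu and Souza de Cursi [8] take for $Z_n$ a Gaussian vector truncated to $B$, and

$$\lambda_n=\sqrt{c/\log(n+d)}.\tag{2}$$

The truncation serves to keep the iterates in $B$. Their Theorem 4.2 asserts that, for large $c$ and $d$, the record $U_n=\min_{j\le n}J(X_j)$ tends almost surely to the global minimum $m$. However, their estimate (36) omits the indicator of $B$ in the density of $Z_n$. In fact a nondegenerate local minimum retains the iterates once $\lambda_n$ is small. This obstruction is familiar from the theory of chains and attractors [2], [9].

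We determine what can be proved once this obstruction is excluded. For simulated annealing on a finite set or a compact manifold, the critical cooling constant is the depth of the barriers [5], [6]. It vanishes when the sublevel sets are connected, whatever the dimension. One might therefore expect (2) to suffice for such costs. It does not. For $N\ge2$, trap-free costs satisfying (4) below, and $\lambda_0\le\mu L/4$, the necessary and sufficient condition on a decreasing schedule is

$$\sum_{n\ge0}\frac{\lambda_n^N}{n+1}=\infty.\tag{3}$$

Thus the critical order is $(\log n)^{-1/N}$, rather than $(\log n)^{-1/2}$.

The closest results that we know concern other regimes. Gelfand and Mitter [4] let the step tend to zero. Engquist, Ren and Yang [3] keep it fixed, but make the noise depend on the current value of $J$. Azizian et al. [1] allow bounded noise in a small-step analysis, with finitely many critical components. Our example uses two known ideas: a walk that risks being sent back to its start at each stage needs exponential time, and asymmetric slopes can rectify noise [7].

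Section 2 gives the assumptions. Section 3 bounds the length of the chains leading to a global minimum, and Section 4 deduces convergence. Section 5 constructs the example.

## 2. The Method and Its Traps

### 2.1. NOTATION AND ASSUMPTIONS ON THE COST

Throughout, $N\ge2$, $B=\{|x|\le R\}$ and $X_0\in B$. A *schedule* is a positive nonincreasing sequence $\lambda_n\to0$. We call $J$ *admissible* if

$$\nabla J\text{ is }L\text{-Lipschitz on }E,\qquad \mu L\le1;\tag{4.1}$$

$$\text{for some }R_c<R,\quad(\nabla J(x),x)>0\ \text{ whenever }|x|\ge R_c;\tag{4.2}$$

$$|Q(x)|\le(1-\lambda_0)R\quad\text{on }B.\tag{4.3}$$

Condition (4.2) is assumed in [8], and (4.3) is the property behind its boundedness theorem. The minimum $m$ of $J$ is attained in $B$. We set $U=\lim U_n$, $f=\mu J$ and $g=\nabla f$. Then $g$ is $1$-Lipschitz, $|g|\le2R$ on $B$, and

$$f(Q(x)+e)\le f(x)+(g(x),e-g(x))+\tfrac12|e-g(x)|^2=f(x)-\tfrac12|g(x)|^2+\tfrac12|e|^2.\tag{5}$$

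### 2.2. THE RANDOM PERTURBATION

The $Z_n$ are independent and identically distributed, take values in $B$, and have a density at least $\pi_0>0$ on $B$. By (4.3), all the iterates lie in $B$. For $i\ge0$, set

$$t_i=2^{1-i}R,\qquad I_i=\{n:\ 8t_i\le\lambda_nR<16t_i\},\qquad n_i=\operatorname{card}I_i.$$

The $I_i$ are consecutive finite intervals, possibly empty, which partition the indices. If $n\in I_i$ and $|z|\le7t_i$, then

$$P(|\lambda_nZ_n-z|\le t_i)\ge\omega:=16^{-N}\pi_0\operatorname{meas}(B).\tag{6}$$

Condition (3) is equivalent to (see Appendix A1)

$$\sum_i2^{-iN}\log(1+n_i)=\infty.\tag{7}$$

### 2.3. TRAPS

An *$\varepsilon$-chain* is a finite sequence such that $|x_{j+1}-Q(x_j)|\le\varepsilon$. If it starts in $B$ and $\varepsilon\le\lambda_0R$, it stays in $B$. We call $J$ *trap-free* if, for all $x\in B$, $\varepsilon>0$ and $\theta>m$, some $\varepsilon$-chain leads from $x$ to $\{J<\theta\}$.

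This condition cannot be dropped. If it fails for $(x,\varepsilon,\theta)$, then $U\ge\theta$ whenever $X_0=x$ and $\lambda_0R\le\varepsilon$. For instance, it fails at a nondegenerate nonglobal local minimizer of an admissible $C^2$ cost, near which $Q$ is a contraction.

**PROPOSITION 2.1.** *An admissible cost whose sublevel sets $\{J\le v\}$ are all connected is trap-free.*

*Proof.*

1. Let $\varepsilon\le\lambda_0R$, and let $W\subset B$ be the set of ends of $\varepsilon$-chains starting at $x$. Put $v=\inf_Wf$ and $F=\{z\in\overline W:f(z)=v\}$. The set $F$ is compact and nonempty.

2. Let $z\in F$. By continuity of $Q$, the open ball of center $Q(z)$ and radius $\varepsilon$ lies in $W$. Hence $f(Q(z))\ge v$, and (5) gives $Q(z)=z$. Thus $F$ is also open in $\{f\le v\}$. By connectedness $F=\{f\le v\}$, so $v=\mu m$. ∎

## 3. Short Chains to a Global Minimum

A set is a *$t$-cluster of size $\ell$*, where $\ell\ge1$ is an integer, if any two of its points are joined by a sequence $(y_j)$ of at most $\ell$ steps with

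$$|y_{j+1}-y_j|\le t,\qquad|g(y_j)|\le3t.$$

Such a sequence is a $4t$-chain, and $f$ changes by at most $4t^2$ at each of its steps.

Let $K_i=\{x\in B:|g(x)|\le t_i\}$. Denote by $\ell_i$ the least total size of a finite family of $t_i$-clusters covering $K_i$. It is finite, since a subset of $K_i$ of diameter at most $t_i$ is a cluster of size $1$. Put $M_i=\ell_0+\dots+\ell_i$.

**PROPOSITION 3.1.** *Let $J$ be admissible and trap-free, and let $t_i\le\lambda_0R$. For all $x\in B$ and $\theta>m$, a $4t_i$-chain of at most $338M_i$ steps leads from $x$ to $B\cap\{J<\theta\}$.*

*Proof.*

1. Take a $(t_i/2)$-chain from $x$ to $\{J<\theta\}$, and an optimal cover of $K_i$. Follow the chain. On meeting a cluster, go to the last point of the chain in that cluster by a sequence as above. Then take the next step of the original chain, if there is one, and continue in the same way.

   Each cluster is used at most once. These operations therefore account for at most $2\ell_i$ steps. Each of these steps raises $f$ by at most $4t_i^2$, by the observation above and (5).

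2. Every other step starts at a point $z\in B$ with $t_{j+1}<|g(z)|\le t_j$ for some $j<i$. By (5), it lowers $f$ by at least $(t_j^2-t_i^2)/8\ge t_j^2/16$.

3. Put $Y_j=f(K_j)+[-t_j^2/16,0]$. The image under $f$ of a $t_j$-cluster of size $\ell$ has diameter at most $4t_j^2\ell$. Hence $\operatorname{meas}(Y_j)\le5t_j^2\ell_j$. The nondecreasing function

   $$\Phi(v)=\sum_{j\le i}t_j^{-2}\operatorname{meas}\big(Y_j\cap(-\infty,v]\big)$$

   takes values in $[0,5M_i]$ and is $2t_i^{-2}$-Lipschitz.

4. A step counted in 1 raises $\Phi\circ f$ by at most $8$. A step counted in 2 lowers it by at least $1/16$. The total number of steps is therefore at most $2\ell_i+16(5M_i+16\ell_i)\le338M_i$. ∎

**PROPOSITION 3.2.** *If $J$ is admissible, then $\sum_i2^{-iN}M_i<\infty$.*

*Proof.* It suffices to show that $\sum2^{-iN}\ell_i<\infty$. We use the Brouwer property [10, Ch. II]: each component of the complement of a compact connected subset of $\mathbb R^N$, $N\ge2$, has a connected boundary.

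1. Tile $E$ by closed cubes of diameter $t_i/4$, and let $W$ be the union of those meeting $K_i$. For large $i$, (4.2) shows that these cubes and their neighbours lie in $B$.

   Call a cube of $W$ a *border cube* if it meets $\partial W$, and let $b_i$ be the number of border cubes. Each contains a point where $|g|\le t_i$ and a point where $|g|>t_i$. It therefore lies in
   $$\{x\in B:\ 3t_i/4<|g(x)|\le5t_i/4\}.$$
   These sets are disjoint for different $i$. Comparing volumes gives $\sum2^{-iN}b_i<\infty$.

2. Let $W'$ be a component of $W$ with $b$ border cubes. The boundary of the unbounded component of $E\setminus W'$ is connected, is covered by these cubes, and has the same diameter as $W'$. Hence $\operatorname{diam}W'\le bt_i/4$.

3. Let $x,y\in W'$. Each maximal piece of the segment $[x,y]$ outside $W'$ lies in a component $D$ of $E\setminus W'$ and has both ends on $\partial D$. Replace that piece by $\partial D$. The result is a connected subset of $W'$ containing $x$ and $y$.

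   This subset is covered by $b$ border cubes and $b$ closed segments, all of diameter at most $t_i/4$. So $x$ and $y$ are joined in $W'$ by at most $2b$ steps of length at most $t_i/4$. Thus $W'$ is a $t_i$-cluster of size $2b$, and $\ell_i\le2b_i$. ∎

Additional smoothness gives shorter chains, by Yomdin's method of polynomial approximation [11].

**PROPOSITION 3.3.** *If $J$ is admissible and of class $C^k$, $k\ge2$, then $M_i=o(2^{ip})$, where $p=(N+k-2)/(k-1)$.*

*Proof.*

1. We use the following fact [12, Ch. 4]. The part of a cube of side $h$ on which a polynomial is nonpositive has at most $C$ components. Two points of one component are joined in it by a curve of length at most $Ch$. Here $C$ depends only on $N$ and the degree.

2. Fix $A\ge1$, and cover $B$ by $O(h^{-N})$ cubes of side $h=At_i^{1/(k-1)}$. On each cube, the Taylor polynomial $q$ of $g$ of degree $k-1$ has error $o(h^{k-1})$, uniformly over the cubes. So $|g-q|\le t_i$ for large $i$.

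   The components of the sets $\{|q|^2\le4t_i^2\}$ in the cubes then cover $K_i$, and they are $t_i$-clusters of size at most $Ch/t_i+1$. Thus $\ell_i\le C'A^{1-N}t_i^{-p}$ for large $i$, with $C'$ independent of $A$. Since $A$ is arbitrary, $\ell_i=o(2^{ip})$, and the claim follows by summation. ∎

## 4. Convergence to a Global Minimum

**THEOREM 4.1.** *Let $J$ be admissible and trap-free. Then $U=m$ a.s. in each of the following cases:*

*(a) the schedule satisfies (3);*

*(b) $J$ is of class $C^k$, $k\ge2$, and $\limsup\lambda_n^p\log n>0$, where $p=(N+k-2)/(k-1)$.*

*Proof.*

1. We first show that
   $$\limsup_i\ \log(1+n_i)/M_i=\infty.\tag{8}$$
   In case (a), this follows from (7) and Proposition 3.2.

   In case (b), there is $\gamma>0$ such that, for infinitely many $i$, some $n\in I_i$ satisfies $\log n\ge\gamma2^{ip}$. Then $n_j\ge n/(i+1)$ for some $j\le i$, and
   $$\log(1+n_j)/M_j\ge\big(\gamma2^{ip}-\log(i+1)\big)/M_i.$$
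   The right side tends to infinity by Proposition 3.3.

2. Let $n\in I_i$, $|X_n-z|\le t_i$ and $|z'-Q(z)|\le4t_i$. Since $Q$ is $2$-Lipschitz, $|z'-Q(X_n)|\le6t_i$. By (6), $|X_{n+1}-z'|\le t_i$ with conditional probability at least $\omega$.

3. Fix $\theta>m$, take $i$ large, and cut $I_i$ into blocks of $T=338M_i$ steps. By 2 and Proposition 3.1, each full block brings an iterate within $t_i$ of $B\cap\{J<\theta\}$ with conditional probability at least $\omega^T$. Since $J$ is $2LR$-Lipschitz on $B$,
   $$P(U>\theta+2LRt_i)\le\exp\big(-\lfloor n_i/T\rfloor\omega^T\big).$$
   By (8), the right side tends to $0$ along a subsequence. Thus $U\le\theta$ a.s. Let $\theta$ decrease to $m$. ∎

## 5. A Cost with Connected Sublevel Sets on Which the Method Fails

We enclose the minimum in nested rooms. Each room is reached through a long flat corridor. The wall of the corridor is gentle on its inner side and steep on its outer side. Perturbations of the appropriate size can push the iterates out of the corridor anywhere, but can bring them back only at its mouth.

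### 5.1. ONE ROOM AND ITS CORRIDOR

**PROPOSITION 5.1.** *For each $s>0$ there are $A\ge1$ and $\kappa>0$, depending only on $s$, $N$ and $\omega$, with the following property. Let $r=16t_i$, let $\min(\rho',\rho''-\rho')\ge20Ar$, and put $\Sigma=\{\rho'\le|x|_\infty\le\rho''\}$. There is a $C^\infty$ function $\varphi\ge0$, supported in the interior of $\Sigma$, with $\|D^2\varphi\|\le s$, such that:*

*(a) $\Sigma\cap\{\varphi\le v\}$ is connected for all $v\ge0$.*

*(b) Let $J$ satisfy (4.1), with $f=\varphi$ on $\Sigma$. For any schedule, if $|X_n|_\infty>\rho''$ at the beginning of $I_i$, then the conditional probability that one of the steps of $I_i$ ends in $\{|x|_\infty\le\rho'\}$ is at most*

$$4n_i\exp\big(-\kappa(\rho''-\rho')(\rho')^{N-1}r^{-N}\big).\tag{9}$$

*Proof.* We use the coordinates $y=x/(Ar)$. The constant $A$ will be chosen large.

1. *The corridor.* Put $a=\lceil\rho'/(Ar)\rceil$ and $a'=\lfloor\rho''/(Ar)\rfloor$, so that $a\ge20$ and $a'-a\ge18$. The *room* is $C=[-a,a]^N$. Consider the grid of points $(a+3j_1,3j_2,\dots,3j_N)$, with integers
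   $$1\le j_1\le(a'-a-2)/3,\qquad|j_l|\le(a-1)/3\quad(l\ge2).$$

   Order its rows parallel to $e_N$ so that consecutive rows are adjacent and the last has $j_1=1$. Run through the rows in alternating directions, and finish with an edge of length $3$, parallel to $e_1$, leading to $C$. Let $z_0,\dots,z_\Lambda$ be the successive integer points on this simple path. For some $c_N>0$,
   $$\Lambda\ge c_N(\rho''-\rho')(\rho')^{N-1}(Ar)^{-N}.\tag{10}$$

   Let $S$ consist of these points and the integer points of $C$. Give $z_j$ the *rank* $j$, and the integer points of $C$ the rank $\Lambda$. Disjoint edges of the grid are at least $3$ apart in the maximum norm, and only the last edge comes closer than $3$ to $C$. Hence
   $$z,z'\in S,\ \ |z-z'|_\infty\le2\quad\Longrightarrow\quad\text{their ranks differ by at most }6.\tag{11}$$

2. *A smooth indicator.* Fix a smooth $\sigma$ equal to $0$ on $(-\infty,0]$, with $\sigma'>0$ on $(0,1)$ and $\sigma(t)+\sigma(1-t)=1$. Set
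   $$u(y)=\sum_{z\in S}\ \prod_{l=1}^N\sigma\big(1-|(y-z)_l|\big).$$

   Then $0\le u\le1$, $u=1$ on $C$, and $u=0$ where $|y|_\infty\ge a'-1$. If $u(y)>0$, some $z\in S$ has $|y-z|_\infty<1$. Each derivative of $u$ is bounded independently of $S$; let $|\nabla u|\le C_0$. Appendix A2 proves three further properties:

   - on each unit cell of the lattice, $u$ is monotone in each coordinate;
   - each cell not contained in $C$ has a vertex outside $S$;
   - $|\nabla u|\ge c_0>0$ on $\{1/4\le u\le3/4\}$, with $c_0$ depending only on $N$.

3. *The wall.* Fix a smooth $\psi$ which is positive on $(1/4,3/4)$, zero elsewhere, nondecreasing up to $1/2$ and nonincreasing afterwards, with
   $$\psi'(3/8)=3/c_0,\qquad|\psi'|\le1/(8C_0)\ \text{ on }[1/2,1].$$
   A low bump with a narrow steep rise at $3/8$ will do.

   The *mouth* $\Omega_0$ is the set of points within distance $1$ of $[z_0,z_1]$ in the maximum norm. On it, the axial coordinate $\tau=(y-z_0,z_1-z_0)$ ranges over $[-1,2]$. Put $\chi=\sigma(\tau-1)$ on $\Omega_0$ and $\chi=1$ elsewhere, and define
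   $$w=\chi\,\psi(u),\qquad\varphi(x)=Ar^2\,w\big(x/(Ar)\big).$$

   The function $u$ vanishes on every face of $\Omega_0$ except $\tau=2$, across which $\chi$ is smooth. So $w$ is smooth, with derivatives bounded independently of $S$. The support of $\varphi$ lies in the interior of $\Sigma$, and $\|D^2\varphi\|=\|D^2w\|/A\le s$ for large $A$.

4. *Proof of (a).* In the part $1\le\tau\le2$ of $\Omega_0$, the function $u$ does not depend on $\tau$. Hence $\chi$ is constant along the gradient lines of $u$ in $\{1/4\le u\le3/4\}$. Following such a line in one of its two directions, we reach $\{w=0\}$ without increasing $w$. Moreover,
   $$\{w=0\}=\{u\ge3/4\}\cup\{u\le1/4\}\cup\{\chi=0\}.$$

   By monotonicity on cells, each point of the first set is joined within it to a point of $S$. The points of $S$ are joined to one another by lattice edges on which $u=1$.

   Similarly, each point of the second set is joined within it to an integer point outside $S$. Every lattice line parallel to $e_N$ meets $S$ in a set of consecutive points, possibly empty. So a half-line on which $u=0$ leads from that integer point to the connected region $|y|_\infty\ge a'$.

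   The third set is a box meeting the other two. Therefore $\{\varphi\le v\}$ is path connected. The two boundary surfaces of $\Sigma$ are path connected and $\varphi$ vanishes on them, so paths between points of $\Sigma$ can be rerouted within $\Sigma$. This proves (a).

5. *Entry is possible only through the mouth.* A step of $I_i$ starting in $\Sigma$ reads
   $$y'=y+\big(\xi-\nabla w(y)\big)/A,\qquad\xi=\lambda_nZ_n/r,\quad|\xi|\le1.$$
   Its length is $O(1/A)$, and is less than $1$ for large $A$. If $y\notin\Omega_0$, then
   $$u(y')-u(y)=A^{-1}\big[(\nabla u,\xi)-\psi'(u)|\nabla u|^2\big]+O(A^{-2}).\tag{12}$$

   Suppose that $u(y)\le3/8<u(y')$. Then $u(y)=3/8-O(1/A)$, so $\psi'(u(y))\ge2/c_0$ for large $A$. The bracket in (12) is then at most $-c_0$, a contradiction for large $A$.

   Next let $x$ lie outside the cube $\{|x|_\infty\le\rho''\}$. Since $g$ is $1$-Lipschitz and vanishes on the boundary of this cube, $Q(x)$ is not in its interior. The next iterate has maximum norm at least $\rho''-r$, and $u$ vanishes there.

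   Thus no step leads from $\{u\le3/8\}\setminus\Omega_0$ to $\{u>3/8\}$.

6. *Exit is possible everywhere.* Put $\Omega=\{u>3/8\}\setminus(\Omega_0\cup C)$. By (6), for any unit vector $e$ depending on the past, the event $|\xi-3e/8|\le1/16$ has conditional probability at least $\omega$. Starting in $\Omega$, choose a vertex $z\notin S$ of the current cell. Require these events as follows, until $\Omega$ is left.

   - While $u\ge1/2$, let $e$ point towards $z$. Here $|\nabla w|\le1/8$ and $|y-z|\ge1/(2C_0)$. For large $A$, the distance to $z$, initially at most $\sqrt N$, falls by at least $3/(16A)$ per step.
   - Once $u<1/2$, take $e=-\nabla u/|\nabla u|$. By (12), $u$ falls by at least $c_0/(4A)$ per step for large $A$.

   We now fix $A$. There are an integer $T\ge3$ and $q\in(0,1/2]$, depending only on $s$, $N$ and $\omega$, such that from any point of $\Omega$, any $T$ consecutive steps of $I_i$ produce an exit from $\Omega$ with probability at least $q$.

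7. *Proof of (b).* The room contains the cube $\{|x|_\infty\le\rho'\}$. Suppose that it is first reached at time $n''$. Let $n'<n''$ be the last time at which the iterate lies in $\{u\le3/8\}\cup\Omega_0$. By 5, that iterate lies in $\Omega_0$. The iterates strictly between $n'$ and $n''$ lie in $\Omega$.

   To each iterate from time $n'+1$ to time $n''$, attach a point of $S$ at distance less than $1$ in the maximum norm, the last one being in $C$. By (11), the first has rank at most $7$, and consecutive ranks differ by at most $6$. So at least $(\Lambda-13)/6$ consecutive steps start and end in $\Omega$.

   There are at most $n_i$ choices of $n'$. By 6, the probability is at most
   $$n_i(1-q)^{\lfloor(\Lambda-13)/(6T)\rfloor}\le4n_i(1-q)^{\Lambda/(6T)}.$$
   Together with (10), this gives (9). ∎

### 5.2. NESTING THE ROOMS

**THEOREM 5.2.** *Let $\mu,L,R>0$ with $\mu L\le1$, and let $a_i\ge0$ satisfy $\sum2^{-iN}a_i<\infty$. There is a $C^2$ cost $J$, with connected sublevel sets and $m<0$, which is admissible whenever $\lambda_0\le\mu L/4$ and has the following property. If $|X_0|=R/2$, $\lambda_0\le\mu L/4$ and $\log(1+n_i)\le a_i$ for all large $i$, then*

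$$P\big(J(X_n)\ge0\text{ for all }n\big)>0.$$

*Among schedules with $\log(1+n_i)\le a_i$ for all $i$, this probability tends to $1$ as $\lambda_0\to0$.*

*Proof.*

1. Put $\rho=R/(8\sqrt N)$ and $r_i=16t_i$. With the constants of Proposition 5.1, set
   $$\delta_i(s)=20A(s)r_i+\frac{(a_i+i)\,r_i^N}{\kappa(s)\rho^{N-1}}.$$
   For each $s$, this sequence is summable. Choose $k_1<k_2<\cdots$ with $\sum_{i\ge k_j}\delta_i(\mu L/j)\le2^{-j}\rho$, and put $s_i=\mu L/j$ for $k_j\le i<k_{j+1}$. Then $s_i\to0$, and the numbers
   $$\rho_i=\rho+\sum_{l\ge i}\delta_l(s_l),\qquad i\ge k_1,$$
   are at most $2\rho$ and decrease to $\rho$. Let $\varphi_i$ be given by Proposition 5.1 for $s=s_i$, $\rho'=\rho_{i+1}$ and $\rho''=\rho_i$.

2. Let $\zeta$ be a smooth radial function, nonincreasing in $|x|$ and supported in $\{|x|\le\rho\}$, with $\zeta(0)>0$ and $\|D^2\zeta\|\le L$. Let $H$ be smooth, with $H=0$ on $[0,R/2]$, $H'>0$ beyond $R/2$, $0\le H''\le L$ and $H'(R)=LR/4$. Define
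   $$J(x)=H(|x|)+\mu^{-1}\sum_{i\ge k_1}\varphi_i(x)-\zeta(x).$$

   The supports are disjoint and $s_i\to0$, so the series converges in $C^2$. Conditions (4.1) and (4.2) hold, and $m=-\zeta(0)$.

   For $|x|\le R/4$ we have $|\nabla J|\le LR/4$, hence $|Q(x)|\le R/2$. For $R/4\le|x|\le R$ we have $|Q(x)|=|x|-\mu H'(|x|)\le(1-\mu L/4)R$. This gives (4.3).

3. For $m\le v<0$, the set $\{J\le v\}$ is a ball or a point. Let $v\ge0$. The part of $\{J\le v\}$ where $|x|_\infty\ge\rho_{k_1}$ is a ball minus an open cube, and is connected. Its part in each shell is connected by Proposition 5.1(a). Consecutive parts share the surface of a cube.

   The union of these parts is therefore connected, and its closure meets the cube $\{|x|_\infty\le\rho\}$. That cube makes up the rest of $\{J\le v\}$, which is thus connected.

4. Take $i_1\ge\max(k_1,2)$ such that $\log(1+n_i)\le a_i$ for $i\ge i_1$. Since $Q(X_0)=X_0$, with positive probability all the iterates up to the beginning of $I_{i_1}$ satisfy $|X_n|_\infty>2\rho$.

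   Let $i\ge i_1$, and suppose that $|X_n|_\infty>\rho_i$ at the beginning of $I_i$. By (9), all the steps of $I_i$ end in $\{|x|_\infty>\rho_{i+1}\}$, except with probability at most $4n_ie^{-a_i-i}\le4e^{-i}$.

   By induction, with conditional probability at least $1-7e^{-i_1}>0$, no iterate ever enters the support of $\zeta$. Then $J(X_n)\ge0$ for all $n$.

5. For the last assertion, take for $I_{i_1}$ the first nonempty interval. No conditioning is needed, and $i_1\to\infty$ as $\lambda_0\to0$. ∎

### 5.3. THE EXACT CONDITION

**THEOREM 5.3.** *Let $N\ge2$ and $0<\mu L\le1$, let the $Z_n$ be as in Section 2.2, and let the schedule satisfy $\lambda_0\le\mu L/4$. The following are equivalent:*

*(i) $\sum\lambda_n^N/(n+1)=\infty$;*

*(ii) $U=m$ a.s. for every admissible trap-free cost and every $X_0\in B$;*

*(iii) $U=m$ a.s. for every admissible $C^2$ cost with connected sublevel sets and every $X_0\in B$.*

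*Proof.* Theorem 4.1 shows that (i) implies (ii). Proposition 2.1 shows that (ii) implies (iii). If (i) fails, so does (7), and Theorem 5.2 with $a_i=\log(1+n_i)$ contradicts (iii). ∎

**COROLLARY 5.4.** *Consider the schedule (2), with $c>0$ and $d>1$.*

*(a) If $J$ is admissible and trap-free, and either $N=2$ or $J\in C^N$, then $U=m$ a.s.*

*(b) If $N\ge3$ and $0<\mu L\le1$, there is one $C^2$ cost with connected sublevel sets which, for all $c,d$ such that $\lambda_0\le\mu L/4$, is admissible and satisfies $P(U>m)>0$ when $|X_0|=R/2$. For fixed $c$, this probability tends to $1$ as $d\to\infty$.*

*Proof.* For $N=2$, condition (3) holds. For $k=N$ we have $p=2$, and Theorem 4.1(b) applies. This proves (a).

For (b), schedule (2) gives $\log(1+n_i)\le1+c4^i\le i4^i$ when $i\ge c+1$. The remaining intervals are empty when $d$ is large. Apply Theorem 5.2 with $a_i=i4^i$. ∎

REMARK. The parameters in (b) can be chosen to satisfy all the hypotheses of [8, Theorem 4.2]; see Appendix A3.

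## 6. Concluding Remarks

With a fixed parameter, truncating the perturbation has two consequences. First, only trap-free costs can be minimized reliably. Second, even for costs with connected sublevel sets, the permissible cooling depends on the dimension through (3). An untruncated Gaussian crosses the ball in one jump at a cost of order $\lambda^{-2}$ in log-probability. A bounded perturbation may have to follow a corridor of order $\lambda^{-N}$ steps. The series in (3) measures the total volume needed to place a long enough corridor at every scale.

The example has flat regions, and hence nonstrict local minima, although they form no trap. For $N=3$, Corollary 5.4 shows that three continuous derivatives suffice for schedule (2) and two do not. We do not know whether Theorem 4.1(b) is sharp for any $k\ge3$. The case $N=1$ and the selection among several perturbations used in [8, Section 5] are not covered here.

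## Appendix

### A1. EQUIVALENCE OF (3) AND (7)

For $n\in I_i$ we have $2^{4-i}\le\lambda_n<2^{5-i}$. Also $\sum_{n\in I_i}1/(n+1)\le1+\log(1+n_i)$. Hence (3) implies (7).

Conversely, put $\nu_i=n_0+\dots+n_i$. Then

$$\sum_i2^{-iN}\log(1+n_i)\le\sum_i2^{-iN}\sum_{n<\nu_i}\frac1{n+1}=\sum_n\frac1{n+1}\sum_{i:\ \nu_i>n}2^{-iN}\le\sum_n\frac{\lambda_n^N}{n+1}.$$

### A2. PROPERTIES OF THE FUNCTION $u$

By the spacing of the grid, a nonempty intersection of $S$ with a unit cell is one of the following:

- the vertex set of a face, of any dimension from $0$ to $N$;
- a vertex and two of its neighbours, at a bend of the corridor;
- the vertex set of a facet and one more vertex, where the corridor joins the room.

Since $N\ge2$, all the vertices belong to $S$ only if the cell lies in $C$. In each case, the indicator of $S$ is monotone in each coordinate, in a direction independent of the other coordinates.

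Translate the cell to $[0,1]^N$. There $u$ is the multilinear interpolation of this indicator, evaluated at $(\sigma(y_1),\dots,\sigma(y_N))$. It therefore has the same monotonicity.

Let $0<u(y)<1$, and take the face containing $y$ in its relative interior. The indicator is not constant on the vertices of this face, so it changes along one of its edges, say in direction $l$. This edge contributes a nonzero term to $\partial_lu(y)$, and no parallel edge contributes a term of the opposite sign. Thus $\nabla u(y)\ne0$. There are finitely many configurations, so compactness gives $c_0$.

### A3. THE HYPOTHESES OF [8]

For the cost of Theorem 5.2, take $R>20$ and $R_c=0.9R$. The constants defined in [8, (5), (6), (8)] satisfy

$$\alpha\ge0.9\left(\tfrac14-\tfrac1{10}\right)L>L/8,\qquad a=L/4,\qquad\beta\le2R.$$

Condition (19) of [8] reads $\varepsilon<2\mu\alpha-\mu^2a^2$, and the right side is positive since $\mu L\le1$. Hence its conditions (17) and (19) hold for small $\varepsilon$. Its condition (15), and our condition $\lambda_0\le\mu L/4$, then hold for $c>2R^2$ and large $d$.
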